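# On Some Nonstationary Limits of Methods Based on the Dual of Powell's Update

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An update method for minimizing a function $f$ of $N$ variables takes the steps

$$x_{n+1}=x_n-t_nH_ng_n,\qquad g_n=\nabla f(x_n),\tag{1}$$

and corrects the symmetric matrix $H_n$ after each one. Since $H_0$ is usually just a multiple of the identity, the update must be able to recover from a poor start.

Dennis (1971) arranged the double rank updates in dual pairs and obtained a new formula as the dual of the symmetric update of Powell (1970). If $\delta$ is the step, $\gamma$ the change in the gradient and $\eta=H\gamma-\delta$, it is

$$H^*=H-\frac{\eta d^T+d\eta^T}{d^T\gamma}+\frac{(\gamma^T\eta)\,dd^T}{(d^T\gamma)^2},\qquad d=H\delta.\tag{2}$$

He asked whether one of his methods might surpass the Davidon–Fletcher–Powell (DFP) method in a descent algorithm, and his experiments led him to single out (2) for further study. We show that no convergence theorem for arbitrary positive definite $H_0$ can hold for (2) under the following step rules, even on strictly convex quadratics.

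- **Damped steps.** Let $f$ be uniformly convex with bounded Lipschitz Hessian, and let $x_0$ be near the minimizer, or arbitrary if $f$ is quadratic. Take $H_0=\varepsilon I$ with $\varepsilon$ small, and any steps in a fixed compact subinterval of $(0,t^*)$, where
$$t^*=\frac{3-\sqrt2}{2}=0.7928\ldots$$
Then the iterates converge to within $O(\sqrt\varepsilon\log(1/\varepsilon))$ of the Cauchy point. Thus the whole run accomplishes about as much as one step of steepest descent. The constant $t^*$ is the best possible for our estimate of the iterates.
- **Unit steps.** For every such $f$ with $N\ge2$, and every nonstationary $x_0$, some positive definite $H_0$ produces a nonstationary limit.
- **Exact line searches.** A strictly convex quadratic admits a run with positive definite matrices and a nonstationary limit if and only if $N\ge3$ and its Hessian is not a multiple of $I$. For suitable quadratics this happens with $H_0=I$.

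The familiar updates behave differently. On uniformly convex functions DFP converges with exact searches (Powell, 1971), and the rest of the convex Broyden class converges with Wolfe searches (Byrd, Nocedal and Yuan, 1987). Powell (1986) showed that unit-step DFP corrects an undersized $H$ very slowly on a quadratic, and Byrd, Liu and Nocedal (1992) studied updates outside the convex class. Powell's example is the closest in spirit to ours, but under (2) the undersized matrix is never corrected.

The nonconvergence examples for BFGS of Dai (2002), Mascarenhas (2004) and Diao (2026) are nonconvex. That of Liu, Wang, Wen, Yuan and Zhang (2026) for DFP is uniformly convex, with a Hessian that is not Lipschitz. In these examples the function is built around the trajectory, whereas here it may be given in advance. The local theory of Broyden, Dennis and Moré (1973) treats other members of Dennis's table, and we know of no published global analysis of (2).

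## 2. A general theorem

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the subordinate matrix norm.

**2.1 Definition.** $f\in\mathcal F(\kappa,K)$ if $f\in C^2(\mathbb R^N)$, $I\le f''\le\kappa I$, and $f''$ has Lipschitz constant $K$. A run of (1), (2) *stalls* if it is defined for all $n$, every $H_n$ is positive definite, and $x_n$ converges to a point where $\nabla f\ne0$.

The lower bound $I$ is only a normalization, because $(cf,H_0/c)$ and $(f,H_0)$ give the same iterates. For a step $\delta$ from $x$, put $J=\int_0^1f''(x+\sigma\delta)\,d\sigma$. Then $\gamma=J\delta$, and $J$ differs from the Hessian at either end of the step by at most $K|\delta|/2$.

When $d^T\gamma\neq0$, (2) is the unique symmetric matrix such that

$$H^*\gamma=\delta,\qquad w^TH^*w=w^THw\quad\text{for all }w\perp d.\tag{3}$$

For nonsingular $H$ with $\delta^TH\delta\ne0$, set

$$G=H^{-1},\quad E=G-J,\quad u=\frac{\delta}{|\delta|},\quad P=I-uu^T,\quad h=\frac1{u^THu},\quad e=u^TEu.$$

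**2.2 Lemma.** *If $u^THJu\ne0$ and $h\ne e$, then $H^*$ has an inverse $G^*$, and*

$$G^*-J=PEP+\frac{(PEu)(PEu)^T}{h-e},\qquad \frac{\det H^*}{\det H}=\frac{h-e}{h\,(u^THJu)^2}.\tag{4}$$

*Proof:* Scale $d$ to be $Hu$. Put $y=hu-Eu=(h-e)u-PEu$ and

$$G'=G-huu^T+\frac{yy^T}{h-e}.$$

Expansion shows that $G'-J$ is the expression in (4). In particular $G'u=Ju$.

Since $(G-huu^T)d=0$ and $y^Td=u^THJu\ne0$, the vector $G'd$ is a nonzero multiple of $y$. If $w\perp d$, then $G'Hw-w$ is also a multiple of $y$, so $w=G'(Hw-cd)$ for some $c$. The range of $G'$ therefore contains $d^\perp$ and $Ju$, which span $\mathbb R^N$. Moreover $w^TG'^{-1}w=w^THw$. By (3), $G'^{-1}=H^*$.

Finally, as $1-hu^THu=0$, the determinant formula for a correction of rank two gives $\det(G'H)=h(y^Td)^2/(h-e)$. ∎

We say that $E\ge\Lambda$ on a subspace if $w^TEw\ge\Lambda|w|^2$ there.

**2.3 Theorem.** *Assume $u^THJu\ne0$.*

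*(a) If $\|E\|<h$, then $\|G^*-J\|\le\|E\|$.*

*(b) If $e<h\le\Lambda$ and $E\ge\Lambda$ on some hyperplane, then $G^*-J\ge\Lambda$ on $u^\perp$.*

*Proof:* In both cases $e<h$. The matrix $G^*-J$ annihilates $u$, and (4) gives, for $w\perp u$,

$$w^T(G^*-J)w=\max_\alpha\big[(w+\alpha u)^TE(w+\alpha u)-h\alpha^2\big].$$

In case (a) the maximum lies between $w^TEw$ and $\|E\||w|^2$. In case (b) the hyperplane does not contain $u$, since $e<\Lambda$, so it contains some $w+\alpha u$. For this $\alpha$ the bracket is at least $\Lambda|w|^2+(\Lambda-h)\alpha^2$. ∎

Under hypothesis (a) we get $\|G^*-f''(x+\delta)\|\le\|G-f''(x)\|+K|\delta|$, which is bounded deterioration in Dennis's sense. Part (b) says that a large error is preserved as well.

## 3. Damped steps

Suppose that $H=vv^T+S$, where $S$ is semidefinite of either sign. Put

$$p=v^Tg,\qquad q=g^TSg,\qquad \tau=q/p^2 .$$

If $p\ne0$, the step is

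$$\delta=-tp\,s,\qquad s=v+w,\qquad w=Sg/p,\qquad |w|^2\le|\tau|\,\|S\|.\tag{5}$$

We decompose the next matrix by taking $v^*=s/(s^TJs)^{1/2}$ and $S^*=H^*-v^*v^{*T}$, and define $p^*,q^*,\tau^*$ accordingly. The secant equation gives $S^*Js=0$. With this decomposition, $q$ is the quantity that Liu et al. (2026) call $Q_k$ in their study of DFP.

**3.1 Lemma.** *Let $f\in\mathcal F(\kappa,K)$, let $H$ be nonsingular, and suppose that*

$$0<t\le1,\quad \kappa^{-1}\le|v|^2\le1,\quad p\ne0,\quad|\tau|\le R,\quad\|S\|\le\theta^2,\quad|v^TJv-1|\le\theta.$$

*If $\theta$ is small enough, then $H^*$ is defined and*

$$p^*=p\,(1-t+\tau+O(\theta)),\qquad q^*=p^2(\tau-\tau^2+O(\theta)),\tag{6}$$

$$0<h\le2\kappa,\qquad \frac{h-e}{h}=1-\tau+O(\theta),\qquad u^THJu=1+O(\theta).\tag{7}$$

*The bound on $\theta$ and the implied constants depend only on $\kappa$ and $R$.*

*Proof:* By (5), $s=v+O(\theta)$, so $m=s^TJs=1+O(\theta)$. Also $Hg=ps$, $s^Tg=p(1+\tau)$ and $g^*=g-tpJs$. Hence $p^*=p(1+\tau-tm)/\sqrt m$.

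Scale $d$ to be $Hs$. Then $d^TJs=|v|^2+O(\theta)\neq0$, and

$$\lambda=\frac{|s|^2}{d^TJs}=\frac1{u^THJu}=1+O(\theta).$$

The vector $y=g/p-\lambda Js$ is orthogonal to $d$ and differs from $g^*/p$ by a multiple of $Js$. By (3),

$$q^*/p^2=y^TS^*y=y^THy-(s^Ty)^2/m .$$

Here $s^Ty=1+\tau-\lambda m$ and $y^THy=1+\tau-2\lambda m+\lambda^2(Js)^THJs$. Both equal $\tau+O(\theta)$, which proves (6).

The rest of (7) follows from $h|s|^2=|s|^4/s^THs=1+O(\theta)$ and $e|s|^2=1+\tau-m$. ∎

Write $a=1-t$. Where $a+\tau$ is bounded away from zero, (6) gives

$$\tau^*=\Phi_a(\tau)+O(\theta),\qquad \Phi_a(\tau)=\frac{\tau(1-\tau)}{(a+\tau)^2}.\tag{8}$$

For $a>0$, the identity $(a+\tau)^2-4a(1+a)\tau(1-\tau)=(a-(1+2a)\tau)^2$ shows that

$$\max\Phi_a=\frac1{4a(1+a)},\quad\text{attained at }\tau=\frac a{1+2a}.\tag{9}$$

This maximum is less than one precisely when $t<t^*$. To use this fact we must keep $\theta$ small throughout an infinite run.

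**3.2 Lemma.** *Let $f\in\mathcal F(\kappa,K)$, $0<t_-\le t_n\le1$ and $0<\bar\tau<1$. Start at $x_1$ with $H_1=G_1^{-1}$. Suppose that a symmetric $J_0$ with $I\le J_0\le\kappa I$, a vector $v_1$ and a number $\Lambda>0$ satisfy*

$$v_1^TJ_0v_1=1,\qquad (G_1-J_0)v_1=0,\qquad G_1-J_0\ge\Lambda\ \text{ on }v_1^\perp,$$

$$\Lambda^{-1}+\|J_0-f''(x_1)\|+K|p_1|\le\nu .$$

*Call an index $j$ good if $p_j\ne0$ and $\tau_j\le\bar\tau$. There are $\nu_0>0$, $C$ and $r\in(0,1)$, depending only on $\kappa,t_-,\bar\tau$, such that if $\nu\le\nu_0$ and $1,\dots,n$ are good, then:*

- *Lemma 3.1 applies at steps $1,\dots,n$ with $R=1$ and $\theta=C\sqrt\nu$, and $|\delta_j|\le2|p_j|$ at these steps;*
- *for $j\le n+1$, $H_j$ is positive definite, $0\le S_j\le(2\kappa/\Lambda)I$ and $|p_j|\le Cr^j|p_1|$.*

*Proof:* Put

$$\Lambda_j=\Lambda-\sum_{i=1}^j\|J_i-J_{i-1}\|,\qquad V_j=p_j^2+\frac{q_j}{t_-},\qquad r^2=1-\frac{t_-}{2(1+1/t_-)}.$$

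We show by induction that, for $j\le n+1$,

$$G_j-J_{j-1}\ge\Lambda_{j-1}\ge\Lambda/2\ \text{ on }v_j^\perp,\qquad V_j\le r^{2(j-1)}V_1.\tag{10}$$

We first check that (10) gives the second conclusion. Drop the subscripts from $G_j,S_j,v_j,J_{j-1}$. Since $Gv=Jv$, we have $G\ge J$. Also $SJv=0$ and $SGS=S$, so $S\ge0$.

For any $y$, let $z=Sy$, and let $z'$ be the orthogonal projection of $z$ on $v^\perp$. Because $z^TJv=0$, we have $\kappa|z'|^2\ge z'^TJz'\ge z^TJz\ge|z|^2$. Therefore

$$|y||z|\ge y^TSy=z^TGz\ge\tfrac12\Lambda|z'|^2\ge\frac{\Lambda}{2\kappa}|z|^2 ,$$

and $\|S\|\le2\kappa/\Lambda$. The bound on $p_j$ follows from $p_j^2\le V_j$ and $V_1\le(1+1/t_-)p_1^2$.

Now (10) holds for $j=1$. Assume it through some $j\le n$. By (5), $|\delta_i|\le2|p_i|$ for $i\le j$, whence

$$\sum_{i=1}^j\|J_i-J_{i-1}\|\le\nu+K\sum_{i=1}^j|\delta_i|=O(\nu),$$

uniformly in $j$. So $\Lambda_j\ge\Lambda/2\ge2\kappa$, and Lemma 3.1 applies at step $j$ with $\theta=O(\sqrt\nu)$. As $\tau_j\le\bar\tau<1$, (7) gives $e<h\le\Lambda_j$. Since $G_j-J_j\ge\Lambda_j$ on $v_j^\perp$, Theorem 2.3(b) yields the first part of (10) for $j+1$.

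By convexity, $(1-t+\tau)^2\le1-t+\tau^2/t$. Hence (6) gives

$$V_j-V_{j+1}=p_j^2\Big[1-(1-t_j+\tau_j)^2+\frac{\tau_j^2}{t_-}+O(\theta)\Big]\ge\frac{t_-}2p_j^2\ge(1-r^2)V_j,$$

which completes the induction. ∎

Given a nonstationary $x_0$, let $\ell$ be the line through $x_0$ in the direction $g_0$. The Cauchy point $x_C$ is the minimizer of $f$ on $\ell$.

**3.3 Lemma.** *Let $f$, the steps and $\bar\tau$ be as in Lemma 3.2, and let $H_0=\varepsilon I$. If $\varepsilon+K|g_0|$ is small enough, then the hypotheses of that lemma hold with $\Lambda=1/\varepsilon-\kappa$ and $\nu=O(\varepsilon+K|g_0|)$. Moreover $p_1\ge|g_0|/(2\sqrt\kappa)$ and $\tau_1=O(\varepsilon)$. If $1,\dots,n-1$ are good, then*

$$\operatorname{dist}(x_n,\ell)\le C\sqrt\varepsilon\,|g_0|,\qquad |x_n-x_C|\le C\Big(r^n+\sqrt\varepsilon\log\frac1\varepsilon\Big)|g_0|.\tag{11}$$

*All constants depend only on $\kappa,t_-,\bar\tau$.*

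*Proof:* At the first step $E=\varepsilon^{-1}I-J_0$ and $h-e=u^TJ_0u>0$. So (4) gives $G_1-J_0\ge1/\varepsilon-\kappa$ on $g_0^\perp$. Take $v_1=g_0/(g_0^TJ_0g_0)^{1/2}$. The assertions about $\nu$, $p_1$ and $\tau_1$ follow from $|\delta_0|\le\varepsilon|g_0|$ and $\|S_1\|=O(\varepsilon)$.

Put $\hat v_j=v_j/|v_j|$. By (5), $|\hat v_{j+1}-\hat v_j|=O(\sqrt\varepsilon)$ at each good step, so $|\hat v_j-\hat v_1|=O(j\sqrt\varepsilon)$. The step $\delta_j$ is parallel to $\hat v_{j+1}$ and has length $O(r^j|g_0|)$. Summing the components orthogonal to $\ell$ gives the first bound in (11).

We also have $|g_n|=O(|g_0|)$, and hence

$$|\hat v_1^Tg_n|\le\sqrt\kappa\,|p_n|+O(n\sqrt\varepsilon\,|g_0|).$$

Project $x_n$ on $\ell$, where $f$ has second derivative at least one. This gives $|x_n-x_C|=O(r^n+n\sqrt\varepsilon)|g_0|$, which suffices up to the first $n$ with $r^n\le\sqrt\varepsilon$. The later steps have total length $O(\sqrt\varepsilon\,|g_0|)$. ∎

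**3.4 Theorem.** *Let $0<t_-\le t_+<t^*$ and $f\in\mathcal F(\kappa,K)$. There are $c>0$, $C$ and $r\in(0,1)$, depending only on $\kappa,t_-,t_+$, with the following property. Suppose that $g_0\ne0$, $K|g_0|\le c$ and $H_0=\varepsilon I$ with $0<\varepsilon\le c$. Then for every sequence $t_n\in[t_-,t_+]$ the run is defined, its matrices are positive definite, $x_n$ converges, and (11) holds for all $n\ge1$.*

*In particular, unless $x_C$ is the minimizer of $f$, all these runs stall for every sufficiently small $\varepsilon$.*

*Proof:* By (9) we may choose $\bar\tau$ strictly between $\max\Phi_{1-t_+}$ and $1$. Index $1$ is good by Lemma 3.3. If $1,\dots,n$ are good, then $\tau_n\ge0$ and $1-t_n>1/5$. For small $c$, (6) gives $p_{n+1}\ne0$, and (8) and (9) give $\tau_{n+1}\le\bar\tau$. Thus every index is good, and Lemmas 3.2 and 3.3 apply for all $n$. ∎

For a quadratic $K=0$, so the only starting points that are spared are those where $g_0$ is zero or an eigenvector of the Hessian. The stalling also persists under small perturbations of $x_0$ and of the symmetric matrix $H_0$. Indeed, the equation $(G_1-J_0)v_1=0$ is just the secant equation, and the remaining conditions persist with a slightly smaller $\Lambda$ and a slightly larger $\nu$.

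The usual tests on the step do not detect the trouble. For $n\ge1$,

$$\frac{g_{n+1}^T\delta_n}{g_n^T\delta_n}=1-\frac{t_n}{1+\tau_n}+O(\theta),\qquad \frac{f(x_{n+1})-f(x_n)}{g_n^T\delta_n}=1-\frac{t_n}{2(1+\tau_n)}+O(\theta).$$

So if $t_n=1/2$ and $c$ is small, every step after the first satisfies the strong Wolfe conditions with the customary constants $10^{-4}$ and $0.9$.

## 4. Longer steps

We show first that (11) fails for each constant step between $t^*$ and $1$.

**4.1 Theorem.** *Let $N=2$ and $f=\frac12x^TAx$ with $I\le A\le\kappa I$. Suppose that $g_0$ is nonzero and not an eigenvector of $A$, and let $t_n=t\in(t^*,1)$ for all $n$. Then there are $c_0>0$, $\varepsilon_j\to0$ and $n_j\to\infty$ such that the run with $H_0=\varepsilon_jI$ reaches a point $x_{n_j}$ with $|x_{n_j}-x_C|>c_0$.*

*Proof:* Constants may now depend on $A,x_0,t$. Let $b_n$ be $Av_n$ turned through a right angle. Since $S_nAv_n=0$ and $\det[v_n,b_n]=\pm1$,

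$$S_n=(\det H_n)\,b_nb_n^T,\qquad q_n=(\det H_n)(b_n^Tg_n)^2,\qquad 1\le|b_n|^2\le\kappa .$$

In particular $S_n$ is semidefinite. Also $|g_n|\le C(|p_n|+|b_n^Tg_n|)$ and $\nabla f(x_C)\ne0$. Consequently

$$|\det H_n|\le C|\tau_n|\,p_n^2\quad\text{whenever }|p_n|\text{ and }|x_n-x_C|\text{ are small enough}.\tag{12}$$

By (4) and (7), when $\tau_n$ is bounded away from $1$,

$$\det H_{n+1}=(1-\tau_n+O(\theta))\det H_n.\tag{13}$$

*An orbit of $\Phi_a$.* Here $0<a<0.21$ and $\max\Phi_a>1$. The function $\Phi_a$ maps $(-a,0)$ onto $(-\infty,0)$, and $|\Phi_a(\tau)|\ge|\tau|/a^2$ there. Thus $-1$ has iterated preimages in $(-a,0)$ that tend to zero. Every negative number near enough to zero has a preimage in $(1,\max\Phi_a)$, and this in turn has a preimage in $(0,a/(1+2a))$. We obtain a finite orbit $\tau^{(0)},\dots,\tau^{(m)}$ that avoids $-a$ and $1$, with $0<\tau^{(0)}<0.15$ and $\tau^{(m)}=-1$.

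*Reaching the orbit.* Use Lemma 3.3 with $\bar\tau=1/2$, and fix a small $\varepsilon'$. As long as $\tau_n\le\tau^{(0)}$, (6) and (13) show that $|p_{n+1}|\ge a|p_n|/2$ and that $\det H_n/p_n^2$ at least doubles at each step. This cannot continue indefinitely, by (11), (12) and $p_n\to0$.

Let $k$ be the least index such that $\tau_k>\tau^{(0)}$ for some $\varepsilon\in(0,\varepsilon']$. On this interval $\tau_k$ is continuous in $\varepsilon$, $q_k=O(\varepsilon)$, and $|p_k|\ge(a/2)^{k-1}p_1$. So $\tau_k\to0$ as $\varepsilon\to0$, and $\tau_k=\tau^{(0)}$ for some $\varepsilon\le\varepsilon'$.

For this $\varepsilon$ we have $p_k=O(\sqrt\varepsilon)$, which forces $k\to\infty$ as $\varepsilon'\to0$. A further $m$ applications of Lemma 3.1 and (13), with $\theta=O(\sqrt\varepsilon)$, give

$$\tau_{k+m}=-1+O(\sqrt\varepsilon),\qquad p_{k+m}=O(\sqrt\varepsilon).$$

*Escape.* The function $\Phi_a$ maps $[-10,-\frac12]$ into $[-9,-1]$. Put $C_1=44\sqrt\kappa/t$ and take $c_0$ small, independently of $\varepsilon'$. Suppose that $|x_n-x_C|\le c_0$ for every $n\ge k+m$ for which $x_n$ is defined. We claim that the run continues indefinitely, with

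$$-10\le\tau_n\le-\tfrac12,\qquad 0<|p_n|\le C_1c_0\qquad(n\ge k+m).$$

This is true at $n=k+m$ if $\varepsilon'$ is small. If it is true at $n$, then (12) gives $\|S_n\|=O(c_0^2)$, and Lemma 3.1 applies with $\theta=O(c_0)$. So $\tau_{n+1}$ lies in the same interval, and

$$0<|p_{n+1}|\le11|p_n|\le22\sqrt\kappa\,|\delta_n|/t\le C_1c_0 .$$

This proves the claim. But now (13) gives $|\det H_{n+1}|\ge\frac54|\det H_n|>0$ for all $n\ge k+m$, contrary to (12). Hence some $x_n$ with $n\ge k+m$ has $|x_n-x_C|>c_0$. Letting $\varepsilon'\to0$ finishes the proof. ∎

Stalled runs exist even for unit steps. We find them by the interval covering argument of one-dimensional dynamics (see Li and Yorke, 1975). It rests on a simple fact: if the range of a continuous function on an interval contains a compact interval $T$, then the function maps some compact subinterval onto $T$.

**4.2 Theorem.** *Let $N\ge2$, $f\in\mathcal F(\kappa,K)$, $g_0\ne0$ and $t_n=1$ for all $n$.*

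*(a) There is a positive definite $H_0$ for which the run stalls.*

*(b) Suppose that $K|g_0|$ is at most a sufficiently small constant depending on $\kappa$, and that $x_C$ is not the minimizer. Let $\varphi(\sigma)=f(x_0+\sigma g_0/|g_0|)$. Suppose that the scalar secant method for $\varphi'=0$, begun with a Newton step from $0$, does not terminate, as is the case when $\varphi'$ is strictly convex or strictly concave. Then there are arbitrarily small $\varepsilon>0$ for which the run with $H_0=\varepsilon I$ stalls.*

*Proof:* Let $\bar\tau=0.9$ and $T=[0.2,0.9]$. Consider a continuous one-parameter family of starts satisfying Lemma 3.2 with $\nu$ small. Suppose that on some compact parameter interval the indices $1,\dots,k$ are good and $\tau_k$ has range $T$.

By (6), $p_{k+1}\ne0$ and $\tau_{k+1}=1/\tau_k-1+O(\theta)$ there. The range of $\tau_{k+1}$ therefore contains $T$, and a subinterval has the same property with $k+1$ in place of $k$. At a common point of these nested intervals every index is good. It remains to produce the first interval.

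(a) Relabel the starting point $x_1$ and put $J_0=f''(x_1)$. Since $N\ge2$, we may choose $v_1$ with $v_1^TJ_0v_1=1$ and with $p_1>0$ as small as we please. Let $G_1=J_0+\Lambda(I-\hat v_1\hat v_1^T)$, where $\hat v_1=v_1/|v_1|$ and the parameter satisfies $\Lambda\ge|g_1|^2/(2p_1^2)-\kappa$.

Since $p_1^2+q_1=g_1^TH_1g_1\ge|g_1|^2/(\kappa+\Lambda)$, we have $\tau_1\ge1$ at the left endpoint. Also $\tau_1\to0$ as $\Lambda\to\infty$. So for some $\Lambda$ every index is good. That run has total length $O(p_1)$, and it stalls if $p_1$ is small.

(b) Fix a small $\varepsilon'$. By (11), it is enough to find $\varepsilon\le\varepsilon'$ for which every index is good. We may suppose that some index fails to be good for some $\varepsilon\le\varepsilon'$. Let $k$ be the least such index.

The line $\ell$ misses the minimizer, so (11) gives $g_k\neq0$ and $p_k^2+q_k=g_k^TH_kg_k>0$. Hence $\tau_k$ is a continuous function from $(0,\varepsilon']$ to $[0,\infty]$.

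As $\varepsilon\to0$, (5) and induction on $j\le k$ show that $\hat v_j\to\hat v_1$ and $x_j\to x_0+\sigma_j\hat v_1$. Here $\sigma_0=\sigma_1=0$ and

$$\sigma_{j+1}=\sigma_j-\varphi'(\sigma_j)/\varphi'[\sigma_{j-1},\sigma_j],$$

the divided difference being the limit of $|v_j|^{-2}=\hat v_j^TJ_{j-1}\hat v_j$. By hypothesis $\varphi'(\sigma_k)\ne0$, so $p_k$ has a nonzero limit, while $q_k=O(\varepsilon)$. Thus $\tau_k\to0$, and the range of $\tau_k$ contains $T$. ∎

## 5. Exact line searches

**5.1 Theorem.** *Let $f=\frac12x^TAx$ with $A$ positive definite, and let $t_n$ minimize $f$ along the search direction.*

*(a) A stalled run exists if and only if $N\ge3$ and $A$ is not a multiple of $I$.*

*(b) For each $N\ge3$ there are $A$ and $x_0$ for which the run with $H_0=I$ stalls.*

We prepare for the proof by replacing $x$ by $A^{1/2}x$ and $H$ by $A^{1/2}HA^{1/2}$. Then $f=\frac12|x|^2$ and $\gamma=\delta$, and (2) holds with $d=HW\delta$, where $W=A^{-1}$. The start $H_0=I$ becomes $H_0=W^{-1}$. Write $|y|_W=(y^TWy)^{1/2}$. It follows from (3) that

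$$H=I-zz^T\quad\text{implies}\quad H^*=I-z^*z^{*T},\qquad z^*=z-\frac{\delta^Tz}{\delta^Td}\,d.\tag{14}$$

Let $N=3$. A *state* consists of a positive definite $W$, an orthonormal basis $b_1,b_2,b_3$, a point $x=|x|b_3\ne0$, and a matrix $H=I-zz^T$ with

$$z=\alpha b_1+\zeta b_3,\qquad\alpha\ne0,\quad\zeta>0 .$$

In this section we put

$$\omega=1-|z|^2,\qquad\tau=\frac\omega{\alpha^2},\qquad\rho=\frac{|\alpha|\,\|W\|^{1/2}}{|b_1|_W},\qquad\chi=\frac{|b_1^TWb_2|}{|b_1|_W|b_2|_W}.$$

Note that $|\alpha|\le\rho$, and that $H$ is positive definite exactly when $\tau>0$.

**5.2 Lemma.** *Suppose that $0<\tau\le2$, $\chi>0$, and $\rho/\chi$ is below a sufficiently small absolute constant. Then an exact step and an update lead to a new state, depending continuously on the old one. For an angle $\phi=O(\rho)$,*

$$|x^*|=|x|\cos\phi,\qquad|\delta|=|x||\sin\phi|,$$

$$\chi^*=\chi+O(\rho),\qquad\rho^*=\tau\chi^*\rho\,(1+O(\rho)),\qquad\tau^*=\Gamma\,\frac{1-\tau+O(\rho)}{\tau}-1 .$$

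*Here $\Gamma\ge1/(2\|W\|\|W^{-1}\|)$, and the implied constants are absolute.*

*Proof:* We have $Hb_3=-\alpha\zeta b_1+\alpha^2(1+\tau)b_3$. Define

$$\phi=\arctan\frac{\alpha(1+\tau)}\zeta,\qquad u=b_1\cos\phi-b_3\sin\phi,\qquad b_3^*=b_1\sin\phi+b_3\cos\phi .$$

The step is parallel to $u$, and $x^*=(|x|\cos\phi)\,b_3^*$. The new basis is $(b_2,u,b_3^*)$. Since $\phi=O(|\alpha|)$, we have $|u-b_1|_W=O(\rho)|b_1|_W$. Thus $\chi^*=\chi+O(\rho)>0$.

In the new basis write $Wu=(w_2,w_u,w_3)$ and $z=(0,z_u,z_3)$. Then $z_u=-\alpha\tau\cos\phi$ and $z_3=1+O(\rho^2)$. Put

$$B=z_3w_u-z_uw_3,\qquad D=u^THWu=z_3B+\omega w_u .$$

Because $|z_uw_3|\le2|\alpha|\,\|W\|^{1/2}|u|_W=O(\rho)w_u$, both $B$ and $D$ equal $w_u(1+O(\rho))$. So the update is defined, and (14) gives

$$z^*=\alpha^*b_2+\zeta^*b_3^*,\qquad\alpha^*=-z_uw_2/D\ne0,\qquad\zeta^*=B/D>0 .$$

The formula for $\rho^*$ follows from $|w_2|=\chi^*|b_2|_W|u|_W$ and $w_u=|u|_W^2$.

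Next, $1/\zeta^*=z_3+\omega(1+O(\rho))$, while $z_3^2=1-\omega-z_u^2$ and $z_u^2=\omega\tau\cos^2\phi$. Squaring and using $\omega=O(\rho^2)$, we get

$$1-\zeta^{*2}=\omega(1-\tau+O(\rho)).$$

Finally $\alpha^{*2}=\omega\tau/\Gamma$, where $\Gamma=D^2/(w_2\cos\phi)^2\ge|u|_W^2/(2|b_2|_W^2)$. Substitute these expressions in $\tau^*=(1-\zeta^{*2})/\alpha^{*2}-1$. ∎

**5.3 Lemma.** *For each $\bar\chi\in(0,1)$ there is $\bar\rho>0$ with the following property. Suppose that a continuous family of states on a compact interval, in which $W$ may vary, has $\rho\le\bar\rho$ and $|\chi-\bar\chi|\le\bar\rho$. If the range of $\tau$ contains $[0,2]$, then the run from some member of the family stalls.*

*Proof:* Choose $\bar\tau\in(1,2)$ and $r<1$ with $\bar\tau\bar\chi<r$, and take $\bar\rho$ small. As long as the preceding values of $\tau$ lie in $(0,\bar\tau]$, Lemma 5.2 and induction give

$$\rho_n\le r^n\bar\rho,\qquad|\chi_n-\bar\chi|=O(\bar\rho/(1-r)).$$

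Suppose that on a compact parameter interval $\tau_0,\dots,\tau_{n-1}$ lie in $(0,\bar\tau]$ and $\tau_n$ has range $[0,\bar\tau]$. Such an interval exists for $n=0$. Take a half-open subinterval on which $\tau_n$ is positive, tends to zero at the open end, and equals $\bar\tau$ at the other end.

By Lemma 5.2, $\tau_{n+1}$ is continuous there, tends to $+\infty$ at the open end, and is negative at the other end. So it maps some compact subinterval onto $[0,\bar\tau]$.

At a common point of these nested intervals, every $\tau_n$ lies in $(0,\bar\tau]$. Thus every $H_n$ is positive definite and $\sum|\phi_n|<\infty$. The steps are summable, and the limit has norm $|x_0|\prod\cos\phi_n>0$. ∎

*Proof of Theorem 5.1:* Consider a run with positive definite matrices. The secant equation gives $\delta_1^T\gamma_0=-t_1g_1^T\delta_0=0$. So the first two steps are conjugate, and the run terminates if $N\le2$.

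If $A$ is a multiple of $I$, scale it to $I$. Suppose that $\delta_0,\dots,\delta_{n-1}$ are mutually orthogonal, orthogonal to $g_n$, and fixed by $H_n$. Then they are orthogonal to $\delta_n$, $\eta$ and $d$, so the same properties hold at $n+1$. The run therefore terminates within $N$ steps. This proves necessity in (a).

For the existence statements it is enough to take $N=3$. A nonscalar $A$ is nonscalar on some invariant subspace of dimension three, and a run in that subspace extends by putting $H_0=I$ on the orthogonal complement.

If $W$ is not scalar, choose an orthonormal basis with $b_1^TWb_2\ne0$, so that $0<\chi<1$. Fix a small $\alpha>0$, and let $x=b_3$ and $\zeta=(1-\alpha^2(1+\tau))^{1/2}$ for $0\le\tau\le2$. Lemma 5.3 applies to this family, which proves (a).

For (b), let $e_1,e_2,e_3$ be the coordinate vectors. Take $\sigma>0$ small, $\zeta=(1-\sigma^2)^{1/2}$, and a parameter $\lambda\in[1/\sigma,3/\sigma]$. Define

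$$z_1=(0,\sigma^2,\zeta)^T,\qquad M=(I-z_1z_1^T)^{-1}=I+\frac{z_1z_1^T}{\sigma^2\zeta^2},\qquad y=Me_2=(0,\zeta^{-2},\zeta^{-1})^T,$$

$$x_0=\lambda e_1+y,\qquad W=M-e_1e_1^T+x_0x_0^T,\qquad H_0=W^{-1}.$$

The matrix $W$ is positive definite, since $M-e_1e_1^T$ is positive semidefinite with kernel spanned by $e_1$, and $x_0^Te_1\neq0$.

As $We_1=\lambda x_0$, the first step is along $e_1$ and gives $x_1=y$. The vector $d$ is also along $e_1$. By (3), $H_1$ fixes $e_1$ and has the same lower $2\times2$ block as $W^{-1}$. The Schur complement of $W_{11}$ in $W$ is the lower block of $M$. Hence $H_1=I-z_1z_1^T$, which is positive definite.

The second step is along $H_1y=e_2$ and gives $x_2=\zeta^{-1}e_3$. This time $d$ is along

$$H_1We_2=\lambda\zeta^{-2}e_1+(1+\zeta^{-2})e_2 .$$

By (14), $z_2=\alpha e_1+\zeta e_3$ with $\alpha=-\sigma^2\lambda/(1+\zeta^2)$. We have reached a state with basis $e_1,e_2,e_3$. Since $\|W\|=O(\sigma^{-2})$ and $|e_1|_W=\lambda$, it has

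$$\rho=O(\sigma),\qquad\chi=(1+\zeta^2)^{-1/2},\qquad\tau=\frac{(1+\zeta^2)^2}{(\sigma\lambda)^2}-1 .$$

As $\sigma\to0$, the values of $\tau$ at the ends of the parameter interval tend to $3$ and $-5/9$. For small $\sigma$, Lemma 5.3 therefore applies with $\bar\chi=1/\sqrt2$. In the original variables the resulting stalled run has $A=W^{-1}$ and $H_0=I$. ∎

## 6. Discussion

Dennis's duality does not preserve global behavior. On a strictly convex quadratic, Powell's own update satisfies $E^*=PEP$. The squared Frobenius norm of $E$ then falls by at least $|Eu|^2$ at each step, so the $G_n$ are bounded and $E_nu_n\to0$. Exact step lengths $u_n^TG_nu_n/u_n^TAu_n$ consequently tend to one. Since $g_n=-G_n\delta_n/t_n$, that method cannot stall under any of the step rules considered here. The whole difference comes from the rank one term in (4).

There is also a consequence for the update of Greenstadt (1970) with $d=H\gamma$, which is Dennis's dual of DFP. It agrees with (2) on $\frac12|x|^2$ and is invariant under linear changes of variable. By Theorem 4.2(a), it has a stalled unit-step run from every nonstationary point of every strictly convex quadratic with $N\ge2$.

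All our stalled runs involve inaccurate matrices, so they do not conflict with local convergence from a good $H_0$. The failure in Theorem 3.4 occurs on an open set of starts, but we make no such claim for unit steps or exact searches. Theorem 4.1 shows that certain runs leave the Cauchy point, and does not show that they find the minimizer. It would be interesting to know whether, on strictly convex quadratics, (2) converges from almost every start with exact searches or with a constant step in $(t^*,1]$.
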